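# How Much Variance Can Mixing Remove from IPW under Weak Overlap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing fits the propensity score after a fraction $\delta$ of the treated group has been replaced by controls. It was proposed as a remedy for weak overlap, and a theory of its efficiency gain over inverse probability weighting (IPW) was left open. We bound that gain for the large-sample variance of the M-estimation form of the method, under a correctly specified logistic model. First, suppose the treated covariates are log-concave, in any dimension, and the control regression function has a third moment and is correlated with the logit. Then, uniformly in $\delta$, the gain is at most a multiple of a fixed *quantile* of the treated odds. With nondegenerate outcome noise, the variance of IPW is at least a multiple of their *mean*, and the fraction removed is exponentially small in the spread of the logit. Second, we identify the quantile exactly in a Gaussian linear design whose logistic slope $\lambda$ tends to infinity. The best $\delta$ removes $\exp\{(c+o(1))\lambda\}$, for an explicit $c$, from a variance of $\exp\{(1/2+o(1))\lambda^2\}$. Third, in the same design, a covariate-dependent proportion with $K$ values removes a fraction $O(K/\lambda)$. For $3\le K\le\lambda$, this order is attained for outcomes of the kind used in the original weak-overlap simulation.

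## 1 Introduction

Weighting estimates the average treatment effect on the treated (ATT) by giving each control a weight equal to its odds of treatment. When overlap is weak, a few controls carry most of the weight, and precision deteriorates (Khan and Tamer, 2010; Ma and Wang, 2020). Trimming (Crump et al., 2009) and overlap weights (Li et al., 2018) avoid the extreme weights by moving to another population.

Jang, Kim and Lee (2024) proposed a remedy that keeps the ATT as the target. They dilute the treated group with controls, fit the propensity score in the diluted problem, and transform back. Their Mixed IPW (MIPW) estimator is consistent and asymptotically normal. On the basis of simulations, they argue that it is especially useful under weak overlap. They note that no efficiency guarantee is available, and they suggest letting the mixing proportion vary across subgroups.

Several lines of work are close to this question. Mixtures of two samples were used to stabilize density-ratio estimation by Yamada et al. (2011), and a continuum of mixtures is analyzed in a Gaussian model by Bach (2026). Weighted estimating equations for logistic models appear in Qin (1998) and Zhao (2019). Fan et al. (2021) and Plaud et al. (2026) design fitting criteria for the downstream weighting estimator. Lower bounds under weak overlap, such as the efficiency bound of Hahn (1998), apply to all regular estimators. They leave room for removing the large part of the IPW variance that comes from the outcome regression, and entropy balancing does remove that part for linear outcomes (Hainmueller, 2012; Zhao and Percival, 2017). To our knowledge, no earlier result bounds how much of it mixing can remove.

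In this article, we give such bounds for the large-sample variance under a correct logistic model. First, for log-concave covariates and a confounded outcome, no mixing proportion gains more than a multiple of a fixed quantile of the treated odds. The constants do not depend on the dimension, and the bound holds even if $\delta$ is chosen with full knowledge of the distribution. Second, in the Gaussian linear design of Jang et al., as the slope grows, we find the exact point at which mixing turns from helpful to harmful and the exact exponent of the best gain. Third, we bound the gain from covariate-dependent mixing in that design. Removing a fixed fraction of the IPW variance $V$ requires at least of order $\sqrt{\log V}$ distinct proportions.

Section 2 sets up the variance of MIPW. Section 3 states the general ceiling, Section 4 treats the Gaussian design, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials.

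## 2 Preliminaries

### 2.1 Notations and Problem Setup

We observe i.i.d. copies of $(Y,Z,\mathbf X)$, with $Z\in\{0,1\}$, $\mathbf X\in\mathbb R^d$ and $Y=Y(Z)$. Let $\pi=P(Z=1)$ and $\rho=\pi/(1-\pi)$. Write $r=r(\mathbf X)$ for the odds of treatment, $T=\log r$ for the logit, and $\tilde{\mathbf X}=(1,\mathbf X^\top)^\top$. The symbols $P_1$, $E_1$ and $\|\cdot\|_p$ refer to the distribution given $Z=1$. We assume the following throughout.

1. $(Y(1),Y(0))$ is independent of $Z$ given $\mathbf X$.
2. $T=\beta^\top\tilde{\mathbf X}$ is nonconstant, and $\mathbf X$ has a density and finite second moments.
3. $E_1[Y(1)^2]<\infty$ and $E_1[(1+r)(1+Y(0)^2)]<\infty$.

Put $\mu_z=E_1[Y(z)]$, so that the ATT is $\mu_1-\mu_0$. Define
$$f=E[Y(0)\mid\mathbf X]-\mu_0,\qquad f_1=E[Y(1)\mid\mathbf X]-\mu_1,\qquad \varsigma^2=\|f_1-f\|_2^2 .$$
Thus $\varsigma^2$ is the variance of the conditional treatment effect among the treated.

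For $\delta\in[0,1)$, the synthetic propensity score $e^*$ has odds $r^*=(1-\delta)r+\delta\rho$. The MIPW estimator (Jang et al., 2024, Theorem 4) solves the sample versions of the estimating equations
$$
\Big\{\frac{1-\delta}{e^*}Z+\Big(\frac{\delta\rho}{e^*}-\frac1{1-e^*}\Big)(1-Z)\Big\}\nabla_\beta e^*,\qquad Z-\pi,\qquad Z(Y-\mu_1),\qquad r(1-Z)(Y-\mu_0).\tag{1}
$$
Let $V(\delta)$ be the sandwich variance of $\hat\mu_1-\hat\mu_0$ from (1), which is the large-sample variance in that theorem. The choice $\delta=0$ gives normalized IPW with maximum likelihood propensity scores.

### 2.2 The Variance of the Mixed IPW Estimator

Define
$$a_\delta=\frac{r}{(r+b_1)(r+b_2)},\qquad b_1=\frac{\delta\rho}{1-\delta},\qquad b_2=\frac{1+\delta\rho}{1-\delta}.$$
Let $g_\delta$ be the unique function of the form $a_\delta\times(\text{affine function of }\mathbf X)$ such that
$$E_1[g_\delta\tilde{\mathbf X}]=E_1[f\tilde{\mathbf X}].\tag{2}$$

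**Lemma 1 (Variance Representation).** *The first function in (1) equals $a_\delta\tilde{\mathbf X}\{Z-r(1-Z)\}$, and*
$$\pi V(\delta)=E_1[(Y(1)-\mu_1-g_\delta)^2]+E_1[r\,(Y(0)-\mu_0-g_\delta)^2].\tag{3}$$
*Moreover, with $G(\delta)=E_1[r(2fg_\delta-g_\delta^2)]$,*
$$\pi\{V(0)-V(\delta)\}\le G(\delta)+2\|f\|_2^2+3\varsigma^2.\tag{4}$$

The calculation is standard M-estimation (compare Lunceford and Davidian, 2004). It shows that mixing leaves the weights $r$ in place and acts only through the control variate $g_\delta$. Entropy balancing corresponds to replacing $a_\delta$ by a constant, which gives $g=f$ for linear outcomes. In contrast, $a_\delta$ is a bump on the logit scale, located near $r=1/(1-\delta)$ when $\delta$ is close to one.

## 3 Limits of Simple Mixing

### 3.1 The Quantile Ceiling

One might hope to place the bump on the extreme weights. The obstacle is the constraint (2). If few treated units lie under the bump, $g_\delta$ must be very large there, and its own variance then exceeds the variance it cancels.

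Let $s$ be the standard deviation of $T$ among the treated, and define $Q(\epsilon)$ by $P_1(r>Q(\epsilon))=\epsilon$. We measure confounding through
$$\kappa=\frac{s\,\|f\|_3}{|\mathrm{Cov}_1(f,T)|}\ \ge 1 .$$

**Theorem 1 (Quantile Ceiling).** *Suppose that $\mathbf X$ has a log-concave density among the treated, that $\|f\|_3<\infty$, and that $\mathrm{Cov}_1(f,T)\neq0$. There are constants $c\in(0,1/2)$ and $C$, depending only on $\pi$, such that*
$$\sup_{0\le\delta<1}\{V(0)-V(\delta)\}\le C\big\{\kappa^2\|f\|_3^2\;Q(c\kappa^{-2})+\varsigma^2\big\}.$$

The log-concavity assumption holds whenever $\mathbf X$ is log-concave in the whole population or among the controls. No smoothness of $f$ is required. For linear $f$, $\kappa$ is at most a universal constant divided by the absolute correlation of $f$ and $T$.

**Corollary 1 (Exponentially Small Relative Gain).** *Suppose in addition that $\mathrm{Var}(Y(0)\mid\mathbf X)\ge\sigma^2>0$. Then $V(0)\ge\sigma^2E_1[r]/\pi$, and, with constants depending only on $\pi$,*
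$$\sup_{0\le\delta<1}\Big\{1-\frac{V(\delta)}{V(0)}\Big\}\le C\,\frac{\kappa^4\|f\|_3^2+\kappa^2\varsigma^2}{\sigma^2}\,\exp\Big(-\frac{c\,s}{\kappa^2}\Big).$$

The constants can be taken uniform over $\pi$ in compact subsets of $(0,1)$. Suppose that overlap weakens, in the sense that $s\to\infty$, while $\pi$ stays in such a set and $\kappa$, $\|f\|_3/\sigma$ and $\varsigma/\sigma$ stay bounded. Then the best MIPW estimator and IPW have a variance ratio tending to one.

### 3.2 The Role of Confounding

The condition on $\mathrm{Cov}_1(f,T)$ cannot be dropped, because an outcome can be tailored to the bump.

**Proposition 1 (A Tailored Outcome).** *Let $\mathbf X=(U,W)$ be uniform on $[-1,1]^2$ and let $T=\lambda U$. For all large $\lambda$, there are a $\delta$ and an outcome with $|f|\le1$, $\mathrm{Cov}_1(f,T)=0$, a constant treatment effect and unit noise variance, such that $V(\delta)\le(1-c)V(0)$ for a universal $c>0$.*

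## 4 The Gaussian Design

### 4.1 The Exact Gain from Simple Mixing

Jang et al. simulate standard normal covariates, a logistic propensity score and a linear outcome. After a rotation, their design is $\mathbf X=(U,\mathbf W)\sim N_d(0,I)$ with $d\ge2$, and
$$T=\lambda(U-\zeta_0),\tag{5}$$
$$Y(z)=\gamma_0+\gamma_1U+\gamma_2W_1+\tau z+\sigma\varepsilon,\tag{6}$$
where $\varepsilon$ is an independent standard normal variable, $\sigma>0$ and $(\gamma_1,\gamma_2)\ne0$. Their weak-overlap setting has $\lambda=3$ and $\zeta_0=2/3$. It also has $\gamma_1=0$, since the slope vectors $(2,-2,1,0,0)$ and $(2,2,0,1,-1)$ are orthogonal. The next theorem covers this case as well as the confounded one.

We let $\lambda\to\infty$ with the other parameters fixed. Then $\pi\to\pi_0=P(U>\zeta_0)$, and the treated law of $U$ tends to that of $U_\infty$, a standard normal variable conditioned to exceed $\zeta_0$. Define
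$$\Psi_0(\zeta)=P(U_\infty>\zeta),\qquad \Psi_2(\zeta)=\frac{\mathrm{Cov}((U_\infty-\zeta)_+,U_\infty)}{\mathrm{Var}(U_\infty)}.$$
Both functions decrease strictly from $1$ to $0$ on $[\zeta_0,\infty)$. With $k_\infty(\xi)=\mathrm e^\xi/\{(\mathrm e^\xi+\pi_0)(\mathrm e^\xi+1)\}$ and $\xi_0=\frac12\log\pi_0$, put
$$I_j=\int(\xi-\xi_0)^jk_\infty(\xi)\,d\xi,\qquad J_j=\int(\xi-\xi_0)^j\,\mathrm e^\xi k_\infty(\xi)^2\,d\xi\qquad(j=0,2).$$
We have $0<J_j<I_j$. Take $j=2$ if $\gamma_1\neq0$ and $j=0$ otherwise. Let $\zeta^*>\zeta_0$ be the unique solution of $2\Psi_j(\zeta^*)=J_j/I_j$.

**Theorem 2 (Exact Threshold and Exponent).** *Under (5) and (6), as $\lambda\to\infty$, the following hold.*

*(a) Fix $\zeta>\zeta_0$ and let $1-\delta=\mathrm e^{-\lambda(\zeta-\zeta_0)}$. For all large $\lambda$, $V(\delta)<V(0)$ if $\zeta<\zeta^*$, and $V(\delta)>V(0)$ if $\zeta>\zeta^*$.*

*(b) We have*
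$$\log\sup_{0\le\delta<1}\{V(0)-V(\delta)\}\sim(\zeta^*-\zeta_0)\lambda,\qquad\text{whereas}\qquad\log V(0)\sim\lambda^2/2 .$$

Put $q^*=P(U_\infty>\zeta^*)$. Since $\log Q(q^*)\sim(\zeta^*-\zeta_0)\lambda$, the best gain equals a fixed quantile of the treated odds on the logarithmic scale. The form of Theorem 1 is therefore sharp.

When $\gamma_1=0$, the level has a closed form:
$$q^*=\frac{1+\pi_0}{2(1-\pi_0)\log(1/\pi_0)}-\frac{\pi_0}{(1-\pi_0)^2}.\tag{7}$$
It is about $0.164$ for $\zeta_0=0$ and $0.157$ for $\zeta_0=2/3$. In these two cases and in the regime of part (a), mixing helps when more than about 16% of the treated have odds above $1/(1-\delta)$, and it hurts when fewer do.

### 4.2 Covariate-Dependent Mixing

We formalize mixing that varies across subgroups by inserting a measurable function $\delta(\mathbf X)\in[0,1)$ into (1). The estimating equations remain unbiased, and Lemma 1 holds with $a_{\delta(\mathbf X)}$ in place of $a_\delta$. The subgroups may be arbitrary and may depend on the true distribution.

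**Theorem 3 (Number of Mixing Proportions).** *Consider the Gaussian design (5).*

*(a) Suppose that either (6) holds, or $|E[Y(z)\mid\mathbf X]|\le F_0$ for $z=0,1$ and $\mathrm{Var}(Y(0)\mid\mathbf X)\ge\sigma^2>0$. For all large $\lambda$, every $\delta(\cdot)$ with at most $K$ values satisfies*
$$1-V(\delta)/V(0)\le CK/\lambda .$$

*(b) Suppose that (6) holds with $\gamma_1=0$. For all large $\lambda$ and all $3\le K\le\lambda$, some $\delta(\cdot)$ with at most $K$ values satisfies*
$$1-V(\delta)/V(0)\ge cK/\lambda .$$

*The constants $c,C>0$ depend only on $d$, $\zeta_0$ and the outcome parameters.*

In the setting of part (b), one proportion removes a fraction $\exp\{-(1/2+o(1))\lambda^2\}$ at best. Three proportions can remove a fraction of order $1/\lambda$. To remove a sufficiently small fixed fraction, order $\lambda\asymp\sqrt{\log V(0)}$ proportions are necessary and sufficient.

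## 5 Discussion

### 5.1 Future Work

Our results concern the large-sample variance at each design. They do not describe a fixed sample size, such as the $N=1000$ of the original simulations, or a proportion $\delta_N$ that tends to one with $N$. A finite-sample counterpart of Theorem 1 remains open.

We also do not treat the resampling estimators of Jang et al. One of them, mixed entropy balancing, is of a different nature. Its population weights are $(w^*-\delta)/(1-\delta)$ with $\log w^*$ affine. These cannot equal the correct weights $r/\rho$ when $0<\delta<1$, because $\log\{(1-\delta)\mathrm e^T/\rho+\delta\}$ is strictly convex in $T$. The weights are therefore biased for some bounded outcomes, and an analysis of that estimator must account for bias as well as variance.

### 5.2 Conclusion

Under a correct logistic model, MIPW is IPW with a control variate localized on the logit scale. For log-concave covariates and confounded outcomes, the gain from this control variate is governed by a fixed quantile of the treated odds, however the proportion is chosen. The variance caused by the extreme weights is left essentially intact. In the Gaussian design, subgroup-specific mixing can reach those weights, but only with a number of proportions that grows as overlap weakens.

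## Supplementary Materials

From Section B on, $P$ and $E$ mean $P_1$ and $E_1$. In Sections B and C, the constants in $\lesssim$ and $\asymp$ depend only on $\pi$, uniformly on compact subsets of $(0,1)$. In Sections E and F they may also depend on the fixed parameters of the design. We write $x_\pm=\max(\pm x,0)$.

### A. Proof of Lemma 1

Since $1/(1-e^*)=r^*/e^*$, the braces in (1) equal $(1-\delta)\{Z-r(1-Z)\}/e^*$. Also
$$\nabla_\beta e^*=e^*(1-e^*)(1-\delta)r\tilde{\mathbf X}/r^*,\qquad r^*=(1-\delta)(r+b_1),\qquad 1+r^*=(1-\delta)(r+b_2).$$
The first claim follows.

We have $E[Z-r(1-Z)\mid\mathbf X]=0$, so derivatives of $a_\delta$ with respect to $\beta$ or $\pi$ do not contribute to the mean Jacobian. We also have $E[(1-Z)r\,h(\mathbf X)]=\pi E_1[h]$ for integrable $h$. The influence function of $\hat\beta$ is therefore
$$(\pi E_1[a_\delta\tilde{\mathbf X}\tilde{\mathbf X}^\top])^{-1}a_\delta\tilde{\mathbf X}\{Z-r(1-Z)\}.$$
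That of $\hat\mu_0$ is $\pi^{-1}r(1-Z)(Y-\mu_0)$ plus $E_1[f\tilde{\mathbf X}]^\top$ times the preceding display. By (2), the influence function of $\hat\mu_1-\hat\mu_0$ is
$$\pi^{-1}\{Z(Y-\mu_1-g_\delta)-r(1-Z)(Y-\mu_0-g_\delta)\}.$$
This gives (3). All terms are finite because $(1+r)a_\delta\le1$.

Let $V_{\rm or}$ be defined by (3) with $g_\delta$ replaced by $0$. Then
$$\pi\{V_{\rm or}-V(\delta)\}=E_1[2f_1g_\delta-g_\delta^2]+G(\delta)\le\|f_1\|_2^2+G(\delta).$$
For $\delta=0$, the function $(1+r)g_0$ is affine, so (2) gives $E_1[(1+r)fg_0]=E_1[(1+r)g_0^2]$. Hence
$$\pi\{V_{\rm or}-V(0)\}=E_1[(1+r)g_0^2]+2E_1[(f_1-f)g_0]\ge-\varsigma^2 .$$
Subtracting, and using $\|f_1\|_2^2\le2\|f\|_2^2+2\varsigma^2$, proves (4). ∎

For later use, put $\Gamma(\delta)=E_1[(1+r)(2fg_\delta-g_\delta^2)]$. When $f_1=f$, the same identities give
$$\pi\{V_{\rm or}-V(\delta)\}=\Gamma(\delta)\le G(\delta)+\|f\|_2^2,\qquad\Gamma(0)=E_1[(1+r)g_0^2]\ge0.\tag{A.1}$$

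### B. Two Lemmas on Log-Concave Distributions

We use the following known facts.

- An affine function $\ell$ of a log-concave vector has a log-concave law (Prékopa, 1973). If $\ell\not\equiv0$, it satisfies $E\exp\{|\ell|/(C\,E|\ell|)\}\le2$ for a universal $C$ (Borell, 1974).
- A real log-concave variable with standard deviation $s$ has density at most $1/s$, and it exceeds its mean with probability at least $1/\mathrm e$ (Lovász and Vempala, 2007).
- Its distribution function and survival function are log-concave, and its mean residual life is nonincreasing (Bagnoli and Bergstrom, 2005).

**Lemma 2 (Change of Measure).** *If $\mu,\nu$ are log-concave probability measures and $\ell$ is affine, then*
$$\|\ell\|_{L^2(\nu)}\lesssim\{1+\mathrm{KL}(\nu\|\mu)\}\,\|\ell\|_{L^2(\mu)}.$$

*Proof.* The inequality $E_\nu\varphi\le\mathrm{KL}(\nu\|\mu)+\log E_\mu\mathrm e^\varphi$ (Donsker and Varadhan, 1975), applied to $\varphi=|\ell|/(C\,E_\mu|\ell|)$, gives $E_\nu|\ell|\lesssim\{1+\mathrm{KL}(\nu\|\mu)\}E_\mu|\ell|$. Borell's inequality under $\nu$ gives $\|\ell\|_{L^2(\nu)}\lesssim E_\nu|\ell|$. ∎

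**Lemma 3 (Three Tilts).** *Let $x$ be real and log-concave, with standard deviation $s$ and $\epsilon_0=P(x>0)<1/2$. Let $M=E[x\mid x>0]$, with $M=0$ if $\epsilon_0=0$, and put*
$$A=E\,\mathrm e^{-|x|},\qquad m=E\,\mathrm e^{-3x_--x_+},\qquad n=E\,\mathrm e^{-3x_-}.$$

*(i) We have $M\le2s$ and $m\ge E\,\mathrm e^{-3|x|}\ge s^2A^3/16$.*

*(ii) If $M\ge2$, then $m\asymp A$, $n\lesssim\epsilon_0$ and $E[x^2\mathrm e^{-|x|}]\lesssim A$.*

*(iii) If $M<2$, then $m\asymp n$.*

*Proof.* (i) The median $x_{\rm med}$ is negative. By monotonicity of the mean residual life,
$$M\le E[x-x_{\rm med}\mid x>x_{\rm med}]\le2E|x-x_{\rm med}|\le2s.$$
Write $w=\mathrm e^{-|x|}$. Take two independent copies of $x$, order them by absolute value, and use the density bound. This gives
$$A^2\le 2E\Big[w\int_{|v|\ge|x|}\mathrm e^{-|v|}\,\frac{dv}{s}\Big]=\frac4sE[w^2].$$
Combining this with $(Ew^2)^2\le A\,Ew^3$ gives $Ew^3\ge s^2A^3/16$. The bound $m\ge Ew^3$ holds pointwise.

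(ii) Let $p$, $F$ and $\bar F$ be the density, distribution function and survival function of $x$, and let $h=p(0)/\epsilon_0$. Concavity of $\log\bar F$ gives $\bar F(v)\le\epsilon_0\mathrm e^{-hv}$ for all $v$. Thus $M\le1/h$, and so $h\le1/2$.

For $v\le0$, monotonicity of the hazard gives $p(v)\le h\bar F(v)\le p(0)\mathrm e^{|v|/2}$. For $v\ge0$, put $h'=p(0)/(1-\epsilon_0)\le h$. Concavity of $\log F$ gives $p(v)\le h'F(v)\le p(0)\mathrm e^{h'v}$. Hence $p(v)\le p(0)\mathrm e^{|v|/2}$ everywhere. It follows that
$$A\lesssim p(0),\qquad E[x^2\mathrm e^{-|x|}]\lesssim p(0),\qquad n\le\epsilon_0+Cp(0)\lesssim\epsilon_0.$$
In the other direction,
$$A\ge m\ge\mathrm e^{-1}P(0<x\le1)\ge\mathrm e^{-1}\epsilon_0(1-\mathrm e^{-h})\gtrsim p(0).$$

(iii) Let $d\nu=\mathrm e^{-3x_-}dP/n$. Since $n\ge\epsilon_0$, we have $E_\nu x_+=\epsilon_0M/n\le M$. Jensen's inequality gives $1\ge m/n=E_\nu\mathrm e^{-x_+}\ge\mathrm e^{-M}$. ∎

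### C. Proofs of Theorem 1 and Corollary 1

Fix $\delta$. Put $u=\rho/\{4(1-\delta)\}$ and $x=\log(r/u)$, and define $\epsilon_0$ and $M$ as in Lemma 3. The function
$$k=ua_\delta=\frac{\mathrm e^x}{(\mathrm e^x+4\delta)(\mathrm e^x+4\delta+4/\rho)}$$
satisfies
$$k\asymp\mathrm e^{-|x|}\quad\text{on }\{x>0\},\text{ and everywhere if }\delta\ge1/2.\tag{C.1}$$
Write $g=g_\delta=k\ell$ with $\ell$ affine, and write $G=G(\delta)$.

Since $E[1/r]=1/\rho$, Markov's inequality gives $P(r>\rho/2)\ge1/2$. Thus $Q(\epsilon)\ge\rho/2$ for $\epsilon\le1/2$. By (4), it suffices to prove that
$$G\lesssim\kappa^2\|f\|_3^2\,Q(c\kappa^{-2}).$$
We repeatedly use the inequality $2B-S\le B^2/S$ for $S>0$.

**Step 1: a bound in terms of $\epsilon_0$.** Suppose $\epsilon_0>0$. Since $2fg-g^2\le f^2$, the set $\{x\le0\}$ contributes at most $u\|f\|_2^2$ to $G$.

Let $\nu_+=P(\cdot\mid x>0)$, $m_+=E_{\nu_+}\mathrm e^{-x}$ and $d\mu_+=\mathrm e^{-x}d\nu_+/m_+$. Both measures are log-concave, and $H=\mathrm{KL}(\nu_+\|\mu_+)=M+\log m_+$. By (C.1),
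$$E[r|fg|;x>0]\lesssim u\|f\|_2\,\epsilon_0^{1/2}\|\ell\|_{L^2(\nu_+)},\qquad E[rg^2;x>0]\asymp u\,\epsilon_0m_+\|\ell\|^2_{L^2(\mu_+)}.$$
By Lemma 2, the contribution of $\{x>0\}$ is at most a constant times
$$u\|f\|_2^2\,(1+H)^2/m_+\lesssim u\|f\|_2^2\,\mathrm e^H/m_+=\|f\|_2^2\,u\,\mathrm e^M .$$
Under $\nu_+$, the variable $x$ exceeds its mean $M$ with probability at least $1/\mathrm e$. Thus $u\,\mathrm e^M\le Q(\epsilon_0/\mathrm e)$, and
$$G\lesssim\|f\|_2^2\,Q(\epsilon_0/\mathrm e).\tag{C.2}$$

This proves the claim if $\epsilon_0\ge1/2$, which includes every $\delta\le1/2$. From now on, assume that $\epsilon_0<1/2$, so that $\delta>1/2$, and that $G>0$.

**Step 2: what a positive gain requires.** Take $A,m,n$ from Lemma 3, and define the log-concave probability measures
$$d\alpha=\mathrm e^{-|x|}dP/A,\qquad d\mu=\mathrm e^{-3x_--x_+}dP/m,\qquad d\nu=\mathrm e^{-3x_-}dP/n .$$
Put $L=\|\ell\|_{L^2(\mu)}$. We have $\mathrm{KL}(\nu\|\mu)=E_\nu x_++\log(m/n)\le M$. By (C.1), $rk\asymp u\,\mathrm e^{-2x_-}$ and $rk^2\asymp u\,\mathrm e^{-3x_--x_+}$. Hölder's inequality and Lemma 2 give
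$$S:=E[rg^2]\asymp umL^2,\qquad B:=E[r|fg|]\le\|f\|_3\|rg\|_{3/2}\lesssim u\|f\|_3\,n^{2/3}(1+M)L .$$
Since $0<G\le2B-S\le B^2/S$, we obtain
$$mL\lesssim\|f\|_3\,n^{2/3}(1+M),\qquad G\lesssim u\|f\|_3^2\,n^{4/3}(1+M)^2/m.\tag{C.3}$$

The constraint (2) pushes $L$ in the opposite direction. For every constant $t$,
$$\frac{s\|f\|_3}{\kappa}=|E[f(x-t)]|=|E[g(x-t)]|\lesssim A\,\|\ell\|_{L^2(\alpha)}\|x-t\|_{L^2(\alpha)}.\tag{C.4}$$

**Step 3: the case $M\ge2$.** By Lemma 3(ii), $\|x\|_{L^2(\alpha)}\lesssim1$, and therefore
$$\mathrm{KL}(\alpha\|\mu)=2E_\alpha x_-+\log(m/A)\lesssim1 .$$
Apply (C.4) with $t=0$, and then Lemma 2, (C.3) and Lemma 3. This gives
$$\frac{s\|f\|_3}\kappa\lesssim mL\lesssim\|f\|_3\,\epsilon_0^{2/3}M\lesssim\|f\|_3\,\epsilon_0^{2/3}s .$$
Hence $\epsilon_0\gtrsim\kappa^{-3/2}$, and (C.2) proves the claim.

**Step 4: the case $M<2$.** Now $m\asymp n$. Put $D=\frac13\log(m/A^3)$. Then
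$$\mathrm{KL}(\alpha\|\mu)+2\,\mathrm{KL}(\alpha\|P)=2E_\alpha x_--2E_\alpha|x|+\log(m/A^3)\le3D .$$
So $D\ge0$, and both divergences are at most $3D$. Apply (C.4) with $t=Ex$, and use Lemma 2 for each of the two norms. By (C.3), $L\lesssim\|f\|_3m^{-1/3}$. We obtain
$$\frac1\kappa\lesssim\frac{A}{m^{1/3}}(1+D)^2=\mathrm e^{-D}(1+D)^2,\qquad\text{and so}\qquad\mathrm e^D\lesssim\kappa^{4/3}.\tag{C.5}$$

Let $w=\mathrm e^{-|x|}$. Then $\|w\|_3\le m^{1/3}=\mathrm e^DA$, and Hölder's inequality gives
$$A/2\le E[w;\,w>A/2]\le\mathrm e^DA\,P(w>A/2)^{2/3}.$$
Thus $P(w>A/2)\gtrsim\kappa^{-2}$. Since $r\ge uw$, it follows that $uA/2\le Q(c\kappa^{-2})$. The second bound in (C.3) now gives
$$G\lesssim u\|f\|_3^2m^{1/3}=\|f\|_3^2\,\mathrm e^D uA\lesssim\kappa^{4/3}\|f\|_3^2\,Q(c\kappa^{-2}).$$
This completes the proof of Theorem 1. ∎

In Step 4, Lemma 3(i) and (C.5) also force $s\le4\mathrm e^{3D/2}\lesssim\kappa^2$. Together with Step 3, this shows that, for suitable constants,
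$$s\ge C\kappa^2\ \text{ and }\ P(r>u)<c\kappa^{-3/2}\quad\Longrightarrow\quad G(\delta)\le0.\tag{C.6}$$

*Proof of Corollary 1.* The lower bound on $V(0)$ follows from (3). Let $\epsilon=c\kappa^{-2}$. The density of $T$ is at most $1/s$, so $\log Q(\epsilon/2)-\log Q(\epsilon)\ge s\epsilon/2$. Therefore
$$E[r]\ge(\epsilon/2)\,Q(\epsilon/2)\ge(\epsilon/2)\,\mathrm e^{s\epsilon/2}Q(\epsilon).$$
Divide the bound of Theorem 1 by $\sigma^2E[r]/\pi$, and use $Q(\epsilon)\ge\rho/2$. ∎

### D. Proof of Proposition 1

Here $\pi=1/2$, and the treated density of $U$ lies between $1/2$ and $1$ on $[0,1]$. Choose $\delta$ so that $b_2=\mathrm e^\lambda$. Put $f=b_2a_\delta W$ and $Y(z)=f+\tau z+\varepsilon$, with independent standard normal noise. Then $|f|\le1$ and $Ef=\mathrm{Cov}(f,T)=0$.

Since $f$ is $a_\delta$ times an affine function, $g_\delta=f$. Thus $\pi V(\delta)=1+E[r]\asymp\mathrm e^\lambda/\lambda$. On $\{U\ge1-1/\lambda\}$ we have $b_2a_\delta\ge1/6$, so
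$$\Gamma(\delta)=E[(1+r)f^2]\gtrsim\mathrm e^\lambda/\lambda.$$
On the other hand, $g_0=Wa_0E[b_2a_\delta]/E[a_0]$, and hence $\Gamma(0)\le1/E[a_0]\lesssim\lambda$. By (A.1), $V(0)-V(\delta)\gtrsim V(\delta)$. ∎

### E. Proof of Theorem 2

Among the treated, $\mathbf W$ is standard normal and independent of $U$. The density of $U$ is $p_\lambda=\phi\,r/\{\pi(1+r)\}$, where $\phi$ is the standard normal density. It is bounded by a multiple of $\phi$, and it converges to the density $p_\infty$ of $U_\infty$. With $R=\exp(\lambda^2/2-\lambda\zeta_0)$, we have
$$r\,p_\lambda(v)\lesssim R\,\phi(v-\lambda)\ \text{ for all }v,\qquad r\,p_\lambda(v)\asymp R\,\phi(v-\lambda)\ \text{ for }v>\zeta_0.\tag{E.1}$$
Hence $R\lesssim V(0)\le V_{\rm or}\lesssim\lambda^2R$, which gives $\log V(0)\sim\lambda^2/2$.

Put $v_\lambda=\mathrm{Var}(U)$ and $\bar U=E[a_\delta U]/E[a_\delta]$. The solution of (2) is $g_\delta=\gamma_1g^{(1)}+\gamma_2g^{(2)}$, where
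$$g^{(1)}=\frac{v_\lambda\,a_\delta(U-\bar U)}{E[a_\delta(U-\bar U)^2]},\qquad g^{(2)}=\frac{a_\delta W_1}{E[a_\delta]}.$$
Cross terms vanish. Therefore $\Gamma=\gamma_1^2\Gamma^{(1)}+\gamma_2^2\Gamma^{(2)}$ and $G=\gamma_1^2G^{(1)}+\gamma_2^2G^{(2)}$, where the superscripts refer to $f=U-EU$ and $f=W_1$. We parametrize $\delta$ by $\zeta_\lambda=\zeta_0+\lambda^{-1}\log b_2\ge\zeta_0$.

**Step 1: bounded $\zeta_\lambda$.** Write $g_\delta=a_\delta\ell$. On the slab $\zeta_\lambda\le U\le\zeta_\lambda+1/\lambda$, we have $a_\delta\ge1/(6b_2)$ and $p_\lambda\gtrsim1$. Integrating over the slab gives $E[a_\delta\ell^2]\gtrsim\|\ell\|_2^2/(b_2\lambda^3)$.

By (2), $E[a_\delta\ell^2]=E[f\ell]\lesssim\|\ell\|_2$, so $\|\ell\|_2\lesssim b_2\lambda^3$. Since $(1+r)a_\delta\le1$,
$$\Gamma(\delta)\le2\|f\|_2\|\ell\|_2\lesssim b_2\lambda^3.\tag{E.2}$$
The constant depends on the bound for $\zeta_\lambda$. In particular, $0\le\Gamma(0)\lesssim\lambda^3$.

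**Step 2: $\zeta_\lambda\to\zeta\in(\zeta_0,\infty)$.** Here $\delta\to1$ and $b_1/b_2\to\pi_0$. Put
$$\xi=\log(r/b_2)=\lambda(U-\zeta_\lambda),\qquad k_\lambda=b_2a_\delta,\qquad\omega=(1+r)a_\delta\le1.$$
As functions of $\xi$, we have $k_\lambda\to k_\infty$, $k_\lambda\lesssim\mathrm e^{-|\xi|}$ and $\omega\to\mathrm e^\xi k_\infty$. As a function of $U$, $\omega\to1\{U>\zeta\}$ almost everywhere.

The density of $\xi$ is $\lambda^{-1}p_\lambda(\zeta_\lambda+\xi/\lambda)$, and $k_\infty$ is symmetric about $\xi_0$. Dominated convergence gives $\bar\xi:=\lambda(\bar U-\zeta_\lambda)\to\xi_0$. For $j=0,2$ it also gives
$$N_j:=E[k_\lambda(\xi-\bar\xi)^j]\sim\frac{p_\infty(\zeta)I_j}{\lambda},\qquad E[\omega k_\lambda(\xi-\bar\xi)^j]\sim\frac{p_\infty(\zeta)J_j}{\lambda}.$$
Substituting $g^{(1)}$ and $g^{(2)}$ into the definition of $\Gamma$, we find
$$\Gamma^{(2)}=\frac{b_2}{N_0}\Big\{2E[\omega]-\frac{E[\omega k_\lambda]}{N_0}\Big\}=\frac{b_2\lambda}{p_\infty(\zeta)I_0}\Big\{2\Psi_0(\zeta)-\frac{J_0}{I_0}+o(1)\Big\},$$
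$$\begin{aligned}\Gamma^{(1)}&=\frac{b_2\lambda^2v_\lambda^2}{N_2}\Big\{\frac{2E[\omega(U-\bar U)(U-EU)]}{v_\lambda}-\frac{E[\omega k_\lambda(\xi-\bar\xi)^2]}{N_2}\Big\}\\&=\frac{b_2\lambda^3\,\mathrm{Var}(U_\infty)^2}{p_\infty(\zeta)I_2}\Big\{2\Psi_2(\zeta)-\frac{J_2}{I_2}+o(1)\Big\}.\end{aligned}$$

For $\zeta\ne\zeta^*$, it follows that $\Gamma(\delta)$ eventually has the sign of $\zeta^*-\zeta$, and that $|\Gamma(\delta)|=\exp\{\lambda(\zeta-\zeta_0+o(1))\}$. This dominates $\Gamma(0)$, so (A.1) proves part (a). Letting $\zeta\uparrow\zeta^*$ proves the lower bound in part (b).

**Step 3: $\zeta_\lambda\to\infty$.** We use the notation of Section C. Since $u\asymp b_2$, we have $\epsilon_0\to0$, and also $s\asymp\lambda\to\infty$. For $f=U-EU$ the value of $\kappa$ is bounded, so (C.6) gives $G^{(1)}\le0$ eventually.

Suppose that $G^{(2)}>0$. Then $E[rk^2]<2E[rk]\,E[k]$, and (C.1) gives
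$$m\lesssim A\,E[\mathrm e^{-2x_-}]\le A\,n^{2/3}.$$
If $M\ge2$, Lemma 3(ii) yields $\epsilon_0\gtrsim1$. If $M<2$, Lemma 3(iii) yields $m\lesssim A^3$, and then Lemma 3(i) yields $s\lesssim1$. Both conclusions fail for large $\lambda$. Thus $G\le0$ eventually, and $\Gamma(\delta)\le\|f\|_2^2\lesssim1$.

**Step 4: the upper bound in part (b).** Take any sequence of proportions, and pass to a subsequence along which $\zeta_\lambda\to\zeta\in[\zeta_0,\infty]$.

- If $\zeta\le\zeta^*$, then (E.2) gives $\Gamma(\delta)\le\exp\{\lambda(\zeta^*-\zeta_0+o(1))\}$.
- If $\zeta^*<\zeta<\infty$, then $\Gamma(\delta)<0$ eventually, by Step 2.
- If $\zeta=\infty$, then $\Gamma(\delta)\lesssim1$, by Step 3.

Since $\pi\{V(0)-V(\delta)\}\le\Gamma(\delta)$, part (b) follows.

Finally, substituting $y=\mathrm e^\xi$ and using partial fractions gives
$$I_0=\frac{\log(1/\pi_0)}{1-\pi_0},\qquad J_0=\frac{1+\pi_0-2\pi_0I_0}{(1-\pi_0)^2}.$$
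The identity $q^*=J_0/(2I_0)$ is then (7). ∎

### F. Proof of Theorem 3

**Part (a).** We first show that, for real $\alpha_0,\alpha_1$, any $F>0$ and $h(x)=\mathrm e^{-|x|}|\alpha_0+\alpha_1x|$,
$$\int h\,1\{h\le F\}\,dx\le12F.\tag{F.1}$$
We may assume $h\not\equiv0$. If $\alpha_1\neq0$, remove the interval of length $4$ centered at the root of $\alpha_0+\alpha_1x$. This interval contributes at most $4F$. What remains splits into at most four intervals on which $h$ is monotone and $|(\log h)'|\ge1/2$. On each of them $h\le2|h'|$, so each contributes at most $2F$. This proves (F.1).

Let $\delta_1,\dots,\delta_K$ be the values of $\delta(\cdot)$, and write $g_\delta=a_{\delta(\mathbf X)}\ell$ with $\ell$ affine. Suppose that $|f|\le F(\mathbf W)$ on a set $\Omega\subset\{r>\rho/2\}$. On $\Omega$ we have the pointwise bound
$$2fg_\delta-g_\delta^2\le2F\sum_{i=1}^K|a_{\delta_i}\ell|\;1\{|a_{\delta_i}\ell|\le2F\},$$
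whatever the subgroups are.

By (C.1), on $\{r>\rho/2\}$ each $a_{\delta_i}$ is comparable to a constant multiple of $\mathrm e^{-|T-t_i|}$ for some $t_i$. Fix $\mathbf W$, so that $\ell$ is affine in $T$. By (F.1), the integral of the right side over $\{T>\log(\rho/2)\}$, with respect to Lebesgue measure, is at most a constant times $KF^2$. By (E.1), the product of $r$ and the density of $T$ is at most a constant times $R/\lambda$. Using $2fg_\delta-g_\delta^2\le f^2$ outside $\Omega$, we get
$$G(\delta)\le C\,\frac{KR}{\lambda}\,E[F(\mathbf W)^2]+E[rf^2;\Omega^c].\tag{F.2}$$

In the bounded case, take $F=2F_0$. Under (6) with $\gamma_1=0$, take $F=|\gamma_2W_1|$. In both cases let $\Omega=\{r>\rho/2\}$. Then $G(\delta)\lesssim KR/\lambda$ and $V(0)\gtrsim R$, so (4) gives the claim.

Under (6) with $\gamma_1\ne0$, take $\Omega=\{r>\rho/2,\ |U|\le2\lambda\}$ and $F=C\lambda+|\gamma_2W_1|$. By (E.1), the last term of (F.2) is $o(R)$, so $G(\delta)\lesssim K\lambda R$. By (A.1), (E.1) and (E.2),
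$$\pi V(0)\ge E[rf^2]-\Gamma(0)\gtrsim\lambda^2R.$$
Again (4) gives the claim.

**Part (b).** If $\delta(\cdot)$ depends only on $U$, then
$$\Gamma(\delta)=\gamma_2^2\,E[(1+r)(2h-h^2)],\qquad h=a_{\delta(\mathbf X)}/E[a_{\delta(\mathbf X)}].$$
Define the sets
$$S_0=\{\zeta_0<U\le\zeta_0+1\},\qquad S_i=\{\lambda+(i-1)/\lambda<U\le\lambda+i/\lambda\}\quad(1\le i\le K-2).$$
Let $\bar h=\sum_{i=0}^{K-2}t_i\,r\,1_{S_i}$. Here $t_i=1/\sup_{S_i}r$ for $i\ge1$, and $t_0>0$ is chosen so that $E\bar h=1$.

On $S_i$ with $i\ge1$ we have $1/\mathrm e\le\bar h\le1$, and (E.1) gives $E[r;S_i]\gtrsim R/\lambda$. On $S_0$ we have $1\le r\le\mathrm e^\lambda$ and $t_0\lesssim1$. Therefore, for large $\lambda$,
$$E[(1+r)(2\bar h-\bar h^2)]\ge c(K-2)R/\lambda-C\mathrm e^{3\lambda}\gtrsim KR/\lambda .$$

It remains to approximate $\bar h$ by a mixing function. Fix $\lambda$ and a small $\eta>0$. On $S_i$, choose the proportion for which $b_1b_2=1/(\eta t_i)$. Outside these sets, choose the proportion for which $b_2=\eta^{-2}$, so that $a_{\delta(\mathbf X)}\le\eta^2$ there. This uses at most $K$ values.

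As $\eta\to0$, the function $a_{\delta(\mathbf X)}/\eta$ converges boundedly to $\bar h$. Since $E[r]<\infty$, a sufficiently small $\eta$ gives $\Gamma(\delta)\gtrsim KR/\lambda$. We also have $\Gamma(0)\lesssim\lambda^3$ and, because $\gamma_1=0$, $V(0)\le V_{\rm or}\lesssim R$. The claim follows from (A.1). ∎
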